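# A SIGN COUNT SHOWS THAT ROTARY KERNELS WITH RESOLVED BEATS ARE STABLY DETERMINED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Beats and aliases can break rotary length extrapolation* concerns a fixed rotary kernel with $R$ frequency nodes at least $1/B$ apart. It states that, when $L-1>B$, the values at $L$ consecutive offsets determine the kernel everywhere with stability constant $\sqrt{R/(L-1-B)}$. Its proof quotes the sharp large sieve, whose standard proofs use either Beurling–Selberg extremal functions or a generalized Hilbert inequality. We give a self-contained proof that uses neither. After rounding the nodes to a grid, we add a sawtooth to the centred running energy of the kernel and count how often the sum crosses zero. This proves the theorem and its least-squares bound under the slightly weaker hypothesis $L\ge B$, with the larger denominator $L+1-\lceil B\rceil$. The counting device goes back to Sturm, Hurwitz and Hörmander. Our contribution is the short route from it to this theorem.

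## 1 INTRODUCTION

Once the contents of a query and a key are fixed, their logit under rotary position encoding (Su et al., 2024) is an exponential sum in their offset. Anonymous (2026), which we call the source paper, asks how well the $L$ offsets seen in training control this sum elsewhere. Its Theorem 1 answers that they control it uniformly, provided every difference of frequencies completes a cycle inside the window. The proof takes a few lines, because the work is done by a quoted result: the lower large sieve inequality with constant $L-1-B$. The source paper also offers an elementary substitute, but that loses a factor $1+\ln R$ in the required window length. So we ask: *does the full constant need the machinery of the sharp large sieve?*

Counting sign changes is enough. Normalise the kernel $p$ so that $|p|^2$ has mean one, and let $H$ be the running sum of $|p|^2-1$, centred to have mean zero. Then $H$ falls by at most one per step, and it contains no frequency below $1/N$, where $N=\lceil B\rceil$. Add a sawtooth that rises by one per step and resets every $N$ steps. The sum can fall only at the resets. But a nonzero periodic sequence with no frequency below $1/N$ must cross zero downwards at least once per $N$ steps on average. Every reset is therefore a crossing, which forces $|H|\le(N-1)/2$. Hence the energy of the window is within $N-1$ of $L$, and Cauchy–Schwarz finishes the proof.

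**Scope.** We take Theorem 1 of the source paper as its main theorem. It is a statement about a fixed kernel with known nodes, and we make no claim about trained models. The inequalities below are known or follow from known ones, so the contribution is the proof. For completeness we also prove the companion lower bound, Theorem 2, by the source paper's own two-point method.

**Contributions.**

- **A short proof at full strength.** Both conclusions of the stability theorem hold whenever $L\ge B$, with a constant no larger than the original one (Theorem 1). The proof in Appendix B quotes nothing beyond Cauchy–Schwarz, orthogonal projection and the finite Fourier expansion.
- **A counting explanation of the constant.** The loss $\lceil B\rceil-1$ is the height of a sawtooth (Propositions 1 and 2). It is obtained without evaluating an integral, summing an infinite series or estimating an eigenvalue.

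## 2 RELATED WORK

**Sharp proofs of the large sieve.** There are two standard routes, one spectral and one Fourier-analytic (Montgomery, 1978; Carneiro & Littmann, 2024). Montgomery & Vaughan (1973; 1974) write the off-diagonal energy as a difference of two cosecant forms and bound each by a generalized Hilbert inequality. Aubel & Bölcskei (2019, Section 5.1) derive the lower constant $L-B$ in this way, and Wu et al. (2026, Lemma C.1) use the same inequality for rotary frequencies. Selberg instead bounds the indicator of the window by band-limited functions built from Beurling's function (see Vaaler, 1985). Moitra (2015) uses the minorant to obtain $L-1-B$, the form that the source paper quotes. We keep the first step of Montgomery and Vaughan: our $H(0)$ and $H(L)$ are their two forms. Like Selberg, we then use only the nonnegativity of $|p|^2$ and the gap in its spectrum.

**Elementary bounds with weaker constants.** Gershgorin's theorem gives $L-(1+\ln R)B$ (Anonymous, 2026, Appendix B). The method of Ingham (1936), in the discrete form of Liao & Fannjiang (2016), gives a lower constant that grows like $2L/\pi$. Neither yields the theorem as stated.

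**Sign changes and Bohr's inequality.** The Sturm–Hurwitz theorem says that a periodic function without low harmonics changes sign often. Our Lemma 1 is its discrete form, with the classical proof recalled by Eremenko & Novikov (2004). The closest earlier work is Hörmander (1954), who bounds a function with a spectral gap in terms of unequal upper and lower bounds on a derivative. As we recall his argument, it treats periodic functions first, compares with the extremal function and counts sign changes. That strategy is his, and Proposition 1 should be read as a discrete, one-sided instance of it. We have not seen it used to prove the large sieve or the stability theorem.

## 3 KERNELS, BEATS AND CROSSINGS

**Kernels.** We follow the notation of the source paper. Put $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. A spectrum $\Omega=(\omega_1,\dots,\omega_M)\in[0,\pi]^M$ has the *node set* $\Xi=\{\pm\omega_j/2\pi\}\subset\mathbb R/\mathbb Z$, of size $R$. Its *kernels* are the sequences

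$$p(\Delta)=\sum_{j=1}^M\mathrm{Re}\big(c_je^{i\omega_j\Delta}\big)=\sum_{\xi\in\Xi}a_\xi\,e(\xi\Delta),\qquad c_j\in\mathbb C,\quad a_{-\xi}=\overline{a_\xi}.$$

They form a real vector space of dimension $R$. The *coefficient norm* of $p$ is $\|a\|_2$. Its *energy* on the window $W_L=\{0,\dots,L-1\}$ is $\|p\|_{W_L}^2=\sum_{\Delta\in W_L}|p(\Delta)|^2$. *Noisy observations* are $y_\Delta=p(\Delta)+\sigma z_\Delta$ for $\Delta\in W_L$, where $\sigma>0$ and the $z_\Delta$ are independent standard Gaussians.

**Beats.** The *slowest beat* is $B=1/\min_{\xi\ne\xi'}\|\xi-\xi'\|$, and we set $B=1$ if there is only one node. The source paper calls the beats *resolved* when $L-1>B$.

**Fast sequences and crossings.** Fix positive integers $N,K$ and put $Q=NK$. A sequence $D:\mathbb Z\to\mathbb R$ is *fast* if it is a linear combination of exponentials $e(\lambda n)$ with $\lambda\in\frac1Q\mathbb Z$ and $\|\lambda\|\ge1/N$. Fast sequences have period $Q$, and their sums and shifts are fast. They satisfy

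$$\sum_{n=0}^{Q-1}D(n)\,e(kn/Q)=0\qquad\text{for all integers }|k|<K, \tag{1}$$

because each $\lambda+k/Q$ is a multiple of $1/Q$ that is not an integer. A *down-crossing* of $D$ is an integer $n$ with $D(n-1)>0\ge D(n)$.

## 4 THEORY: WHAT A SIGN COUNT GIVES

We state the two theorems first, followed by the two propositions behind Theorem 1. Appendix A lists the symbols and Appendix B contains the proofs.

**Theorem 1** (A window as long as the slowest beat controls every offset)**.** *Let $L\ge B$. Any two kernels $p,p'$ of $\Omega$ satisfy*

$$\sup_{\Delta\in\mathbb Z}|p(\Delta)-p'(\Delta)|\ \le\ \sqrt{\frac{R}{L+1-\lceil B\rceil}}\ \|p-p'\|_{W_L}. \tag{2}$$

*The least-squares kernel $\hat p$ fitted to noisy observations of $p$ is unique, and*

$$\mathbb E\sup_{\Delta\in\mathbb Z}|\hat p(\Delta)-p(\Delta)|\ \le\ \frac{\sigma R}{\sqrt{L+1-\lceil B\rceil}}. \tag{3}$$

Since $L+1-\lceil B\rceil>L-1-B$, both bounds hold with the denominator $L-1-B$ whenever $L-1>B$. That is exactly Theorem 1 of the source paper.

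**Theorem 2** (A close pair limits every estimator; Anonymous, 2026)**.** *Let two nodes be at distance $0<\varepsilon\le1/4$, and let $\Delta_\star$ be an integer nearest to $1/(2\varepsilon)$. Some kernel $p_\star$ of coefficient norm at most $\sqrt2$ has $\|p_\star\|_{W_L}^2\le\frac{4\pi^2}{3}\varepsilon^2L^3$ and $|p_\star(\Delta_\star)|\ge\sqrt2$. For each $\Gamma>0$ there are kernels $p_0,p_1$ of coefficient norm at most $\Gamma$ such that any estimator based on noisy observations has*

$$\max_{i\in\{0,1\}}\mathbb E_i\big|\hat p(\Delta_\star)-p_i(\Delta_\star)\big|\ \ge\ \min\Big\{\frac\Gamma4,\ \frac{\sqrt6}{8\pi}\,\frac{\sigma}{\varepsilon L^{3/2}}\Big\}.$$

**From crossings to energy.** The core of Theorem 1 is a fact about real sequences.

**Proposition 1** (A fast sequence that falls slowly stays small)**.** *Let $H$ be fast with parameters $N,K$, and suppose $H(n+1)-H(n)\ge-1$ for all $n$. Then $|H(n)|\le(N-1)/2$ for all $n$.*

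The bound does not involve $K$. We may therefore refine the frequency grid at no cost, which gives the next statement for arbitrary real nodes.

**Proposition 2** (The window carries nearly its share of the energy)**.** *Let $N,L$ be positive integers. Let $p(n)=\sum_\xi a_\xi e(\xi n)$ have complex coefficients and nodes satisfying $\|\xi-\xi'\|\ge1/N$ for $\xi\neq\xi'$. Then*

$$\Big|\,\|p\|_{W_L}^2-L\|a\|_2^2\,\Big|\ \le\ (N-1)\,\|a\|_2^2 .$$

**A case of equality.** Take the nodes $j/N$ for $0\le j<N$, so that $R=B=N$, and let $L=uN-1$ for an integer $u\ge2$. The indicator of $\Delta\equiv-1\pmod N$ is a kernel with supremum $1$ and window energy $u-1$. With $p'=0$, both sides of (2) equal $1$.

## 5 COMPARISON WITH EARLIER PROOFS

Each route to Theorem 1 passes through a lower bound for $\|p\|_{W_L}^2/\|a\|_2^2$. Table 1 lists what has to be done to obtain that bound once the citations are unfolded.

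Table 1: **What each proof requires.** The first three rows give the source paper's theorem in full, and the last does not.

| route | lower constant | steps |
|---|---|---|
| Selberg; Moitra | $L-1-B$ | construct Beurling's entire function; prove that it majorises the sign function; integrate the excess; locate the Fourier support; apply Poisson summation |
| Montgomery–Vaughan; Aubel–Bölcskei | $L-B$ | telescope; pass to an eigenvector of a skew-Hermitian matrix; expand a square by partial fractions; cancel cross terms with the eigenvalue equation; bound a sum of inverse squared gaps; adapt to the cosecant kernel |
| this paper | $L+1-\lceil B\rceil$ | telescope; round the nodes; add a sawtooth; count crossings with a product of sines |
| Gershgorin | $L-(1+\ln R)B$ | bound the row sums of the Gram matrix |

In the first two routes, the constant is the outcome of an exact computation: the integral of Beurling's excess, or $3\sum_{k\ne0}k^{-2}=\pi^2$. Here it comes from matching two counts, since at least $K$ crossings must fit into $K$ places. Our one test function is a product of sines, and we use only its degree and its signs.

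## 6 DISCUSSION AND CONCLUSION

**What changes.** The source paper had to choose between a quoted sharp bound and a self-contained weaker one. The sign count gives the full bound in about a page. Rounding $B$ up to an integer is only a convenience, and Appendix C removes it.

**Limitations.** The gain of at most two in the denominator is negligible when $L-B$ is large. The argument sees only the smallest gap, so it does not give the weighted Hilbert inequality, in which each node has its own gap (Montgomery & Vaughan, 1974; Rodgers, 2026). Simplicity is a matter of judgement, and our comparison is with the complete proofs known to us.

**Conclusion.** The stability of a fixed kernel with resolved beats follows from two facts: its energy is nonnegative at every offset, and the fluctuations of that energy contain no slow frequency. One count of zero crossings turns these facts into the full theorem.

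## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and no result depends on numerical computation.

## REFERENCES

Anonymous. Beats and aliases can break rotary length extrapolation. Submission to ICLR 2027, 2026.

Céline Aubel and Helmut Bölcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. *Applied and Computational Harmonic Analysis*, 47(1):53–86, 2019. arXiv:1701.02538.

Emanuel Carneiro and Friedrich Littmann. Monotone extremal functions and the weighted Hilbert's inequality. *Portugaliae Mathematica*, 81:127–134, 2024.

Alexandre Eremenko and Dmitry Novikov. Oscillation of Fourier integrals with a spectral gap. *Journal de Mathématiques Pures et Appliquées*, 83:313–365, 2004.

Lars Hörmander. A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica*, 2:33–45, 1954.

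A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Mathematische Zeitschrift*, 41:367–379, 1936.

Wenjing Liao and Albert Fannjiang. MUSIC for single-snapshot spectral estimation: Stability and super-resolution. *Applied and Computational Harmonic Analysis*, 40(1):33–67, 2016. arXiv:1404.1484.

Ankur Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proceedings of the 47th Annual ACM Symposium on Theory of Computing*, pp. 821–830, 2015.

H. L. Montgomery. The analytic principle of the large sieve. *Bulletin of the American Mathematical Society*, 84(4):547–567, 1978.

H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 20:119–134, 1973.

H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *Journal of the London Mathematical Society*, s2-8(1):73–82, 1974.

Brad Rodgers. On the optimal constant in the Montgomery–Vaughan weighted Hilbert inequality. *arXiv preprint arXiv:2608.12315*, 2026.

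Jianlin Su, Murtadha Ahmed, Yu Lu, Shengfeng Pan, Wen Bo, and Yunfeng Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

Jeffrey D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12:183–216, 1985.

Yuyang Wu, Yufeng Du, and Hao Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. *arXiv preprint arXiv:2609.39929*, 2026.

## A NOTATION

Table 2: Symbols.

| symbol | meaning |
|---|---|
| $L$, $W_L$ | window length; the offsets $0,\dots,L-1$ |
| $\Xi$, $R$, $a_\xi$ | node set; its size; coefficient at the node $\xi$ |
| $B$, $N$ | slowest beat; an integer at least as large |
| $Q=NK$ | period of a fast sequence, made of $K$ blocks of length $N$ |
| $H$, $s$, $D=H+s$ | centred running energy; sawtooth; their sum |

## B PROOFS

**Lemma 1** (Discrete Sturm–Hurwitz)**.** *A fast sequence $D$ that is not identically zero has at least $K$ down-crossings in $\{0,\dots,Q-1\}$.*

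*Proof.* Consider the $t\in\{0,\dots,Q-1\}$ for which exactly one of $D(t-1)$ and $D(t)$ is strictly positive. Since $D$ is periodic, their number is even, say $2m$, and exactly $m$ of them are down-crossings. Call them $t_1,\dots,t_{2m}$ and put

$$T(x)=\pm\prod_{i=1}^{2m}\sin\frac{\pi\,(x-t_i+\frac12)}{Q}.$$

The zeros of $T$ are simple and lie at the points $t_i-\frac12$ modulo $Q$. So we can choose the sign to make $T(n)>0$ where $D(n)>0$, and $T(n)<0$ at all other integers. Then

$$\sum_{n=0}^{Q-1}D(n)\,T(n)>0 .$$

Each sine is a linear combination of $e(x/2Q)$ and $e(-x/2Q)$, so $T$ is a linear combination of the $e(kx/Q)$ with integers $|k|\le m$. If $m<K$, the sum would vanish by (1). Hence $m\ge K$. □

**Proof of Proposition 1.** The sawtooth

$$s(n)=(n\bmod N)-\tfrac{N-1}{2}$$

has period $N$ and mean zero. It is therefore a linear combination of the $e(jn/N)$ with $0<j<N$, so it is fast, and so is $D=H+s$.

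Unless $N$ divides $n$, we have $s(n)-s(n-1)=1$ and hence $D(n)\ge D(n-1)$. The only possible down-crossings in $\{0,\dots,Q-1\}$ are thus the $K$ multiples of $N$. By Lemma 1, either all of them are down-crossings or $D$ is identically zero. In both cases $D(-1)\ge0\ge D(0)$, that is,

$$H(-1)\ge-\tfrac{N-1}{2},\qquad H(0)\le\tfrac{N-1}{2}.$$

Every shift of $H$ satisfies the same hypotheses, so both bounds hold at every integer. □

**Proof of Proposition 2.** We may assume $\|a\|_2=1$. Suppose first that all nodes lie in $\frac1Q\mathbb Z$ for some $Q=NK$, and define

$$H(n)=\sum_{\xi\ne\xi'}a_\xi\overline{a_{\xi'}}\ \frac{e((\xi-\xi')n)}{e(\xi-\xi')-1}.$$

Exchanging $\xi$ and $\xi'$ conjugates a term, so $H$ is real. It is fast because $\|\xi-\xi'\|\ge1/N$. Moreover,

$$H(n+1)-H(n)=\sum_{\xi\ne\xi'}a_\xi\overline{a_{\xi'}}\,e((\xi-\xi')n)=|p(n)|^2-1\ \ge\ -1 .$$

Summing over the window and applying Proposition 1 gives

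$$\big|\,\|p\|_{W_L}^2-L\,\big|=|H(L)-H(0)|\le N-1 .$$

For general nodes, take representatives $\xi\in[0,1)$ and replace each by $\lfloor Q\xi\rfloor/Q$, with $Q=NK$. For $\xi>\xi'$ the separation hypothesis reads $K\le Q\xi-Q\xi'\le Q-K$. Both bounds are integers, so they also hold for $\lfloor Q\xi\rfloor-\lfloor Q\xi'\rfloor$. The rounded nodes are therefore still $1/N$ apart, and the inequality holds for them. The window energy is continuous in the nodes, so letting $K\to\infty$ completes the proof. □

**Proof of Theorem 1.** Put $N=\lceil B\rceil$, so that $N\le L$, and let $a$ be the coefficient vector of $p-p'$. For every $\Delta$, Cauchy–Schwarz and Proposition 2 give

$$|p(\Delta)-p'(\Delta)|^2\ \le\ R\,\|a\|_2^2\ \le\ \frac{R}{L+1-N}\,\|p-p'\|_{W_L}^2 ,$$

which is (2).

In particular, a kernel is determined by its window values. These values fill an $R$-dimensional subspace of $\mathbb R^L$; let $\Pi$ be the orthogonal projection onto it. The least-squares kernel is the unique kernel with window values $\Pi y$, so $\hat p-p$ has window values $\sigma\Pi z$. Since $\mathbb E\|\Pi z\|_2\le(\mathbb E\|\Pi z\|_2^2)^{1/2}=\sqrt R$, applying (2) to $\hat p$ and $p$ gives (3). □

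This completes the proof of the main theorem. The remaining arguments are not needed for it.

**Proof of Theorem 2.** We follow the source paper, writing out Le Cam's two-point step. Call the two nodes $\xi$ and $\xi+\varepsilon$, and put

$$p_\star(\Delta)=\mathrm{Re}\big[e(\xi(\Delta-\Delta_\star))\,(1-e(\varepsilon\Delta))\big].$$

The bracket and its conjugate each have coefficient norm $\sqrt2$, so their average $p_\star$ is a kernel of coefficient norm at most $\sqrt2$. The energy bound follows from $|p_\star(\Delta)|\le2\pi\varepsilon|\Delta|$ and $\sum_{\Delta\in W_L}\Delta^2\le L^3/3$. Since $|2\pi\varepsilon\Delta_\star-\pi|\le\pi\varepsilon\le\pi/4$,

$$p_\star(\Delta_\star)=1-\cos(2\pi\varepsilon\Delta_\star)\ge1+1/\sqrt2>\sqrt2 .$$

Take $p_0=0$ and $p_1=\alpha p_\star$, where $\alpha=\min\{\Gamma/\sqrt2,\ \sqrt3\,\sigma/(2\pi\varepsilon L^{3/2})\}$. Then $p_1$ has coefficient norm at most $\Gamma$, and $\|p_1\|_{W_L}\le\sigma$. Let $\varphi_0,\varphi_1$ be the two densities of the observations, and let $Z$ be a standard Gaussian. Splitting $\mathbb R^L$ along the hyperplane midway between the two means gives

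$$\int\min(\varphi_0,\varphi_1)=\Pr\Big(|Z|\ge\frac{\|p_1\|_{W_L}}{2\sigma}\Big)\ \ge\ 1-\frac1{\sqrt{2\pi}}\ >\ \frac12 .$$

Whatever value an estimator returns, its distances to $p_0(\Delta_\star)$ and $p_1(\Delta_\star)$ add up to at least $\sqrt2\,\alpha$. Integrating against $\min(\varphi_0,\varphi_1)$ shows that the two risks add up to at least $\sqrt2\,\alpha/2$. The larger is at least $\sqrt2\,\alpha/4$, which is the claimed bound. □

## C REMOVING THE CEILING

Cohen's dilation trick (Montgomery, 1978, p. 559) replaces $\lceil B\rceil$ by $B$. Take representatives $\xi\in[0,1)$. For a positive integer $m$, put

$$\tilde p(n)=\frac1{\sqrt m}\sum_\xi\sum_{k=0}^{m-1}a_\xi\,e\Big(\frac{(\xi+k)n}{m}\Big).$$

This equals $\sqrt m\,p(n/m)$ when $m$ divides $n$, and it vanishes otherwise. Its coefficient norm is $\|a\|_2$, and its nodes are at least $1/(mB)$ apart.

Proposition 2 applies to any run of consecutive integers, because a shift changes only the phases of the coefficients. On each of the runs $\{1-m,\dots,mL-1\}$ and $\{0,\dots,m(L-1)\}$, the energy of $\tilde p$ is $m\|p\|_{W_L}^2$. With $N=\lceil mB\rceil$, the lower bound on the first run and the upper bound on the second give

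$$\big(m(L+1)-N\big)\|a\|_2^2\ \le\ m\|p\|_{W_L}^2\ \le\ \big(m(L-1)+N\big)\|a\|_2^2 .$$

Dividing by $m$ and letting $m\to\infty$ yields

$$(L+1-B)\,\|a\|_2^2\ \le\ \|p\|_{W_L}^2\ \le\ (L-1+B)\,\|a\|_2^2 .$$

This contains both halves of the large sieve lemma quoted in the source paper.
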